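# The minimum-adjacency vertex coloring problem on random graphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Frequency assignment, Adjacent colors, Random graphs, Phase transitions

**Abstract.** The minimum-adjacency vertex coloring problem asks for a proper coloring with colors $1,\dots,t$ that minimizes the total weight of the edges whose ends receive consecutive colors. We study it on the random graph $G(n,p)$ with independent, identically distributed weights in $[0,1]$. We assume that $np\to\infty$, that $p$ tends to a limit below 1, and that $t$ is asymptotically $\tau$ times the chromatic number. For $\tau$ strictly between 1 and the threshold at which interference disappears, the optimal value is $(f(\tau)+o(1))\,n\ln(np)$ with high probability, for an explicit function $f$. We also determine the sizes of almost all color classes in every near-optimal solution. With unit weights there are three phases: the classes first have equal sizes, then alternate between two sizes, and finally every second class has nearly maximum size. For $1<\tau<2$, the valid inequalities of all subgraphs with at most $n/2$ vertices together give a zero lower bound.

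## 1. Introduction

In this work we ask how much adjacent-channel interference a typical wireless network must tolerate, and how a good frequency plan distributes its load over the spectrum.

Two antennas with overlapping coverage cannot share a channel, and they pay a penalty if their channels are consecutive. Delle Donne and Marenco [1] modeled this situation by the *minimum-adjacency vertex coloring problem*. They found several families of facets supported on cliques (see also [2]), and their cutting planes closed the gap at the root node in 92.5% of their instances, which have 14 to 20 vertices. We are not aware of any result on the value of the optimum in large random instances, beyond the question of when it vanishes [5].

The problem is infeasible with fewer than $\chi(G)$ channels. With $2\chi(G)-1$ channels it has value zero, since every second channel can be left empty. In a random graph, a coloring with about $\chi(G)$ colors loads almost all channels equally, so the plans at the two ends of this range look very different. We determine what happens in between.

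Consider unit weights and $G=G(n,p)$, where $np\to\infty$ and $p\to p_0<1$, and let $t\sim\tau\chi(G)$. We find constants $1<\tau_1<\tau_2<2$ such that, with high probability, every near-optimal plan behaves as follows on all but $o(t)$ channels.

- If $1<\tau\le\tau_1$, the channels carry asymptotically equal loads.
- If $\tau_1<\tau<\tau_2$, heavy and light channels alternate. The optimal value is asymptotic to
$$\frac{2/\tau-1}{\ln\big(1+1/\sqrt{1-p_0}\big)}\;n\ln(np).$$
- If $\tau_2\le\tau<2$, the heavy channels carry stable sets of asymptotically maximum size, and the light channels share the remaining vertices equally.

For $p_0=0$ the transitions are at $\tau_1=2-\ln2$ and $\tau_2=1/\ln 2$. We obtain the optimal value in every phase, and for any fixed distribution of the weights on $[0,1]$.

The rest of the paper is organized as follows. Section 2 introduces the random model and discusses earlier work. Section 3 determines the optimal value (Theorem 1), and Section 4 the channel loads (Theorem 2). Section 5 derives a consequence for cutting planes (Theorem 3). Section 6 contains conclusions and open questions.

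## 2. Problem formulation and random model

An instance consists of a graph $G=(V,E)$ with $n$ vertices, colors $C=\{1,\dots,t\}$, and weights $\psi:E\to[0,1]$. For a pair $e$ of vertices, let $W_e=\psi(e)$ if $e\in E$ and $W_e=0$ otherwise. For disjoint $A,B\subseteq V$, let $w(A,B)$ be the sum of $W_e$ over the pairs with one end in each set.

The *interference* of a sequence $V_1,\dots,V_r$ of disjoint sets is $\sum_{i<r}w(V_i,V_{i+1})$. A *$C$-coloring* is a partition $V_1,\dots,V_t$ of $V$ into possibly empty stable sets. We write $a_t(G)$ for the minimum interference of a $C$-coloring.

Throughout this work $G=G(n,p)$, and the weights are independent copies of a fixed random variable $\psi\in[0,1]$ with $\mathbb P(\psi>0)>0$. We always assume
$$p\to p_0\in[0,1)\qquad\text{and}\qquad d:=np\to\infty. \tag{1}$$
The growth of $d$ may be arbitrarily slow. An event holds *with high probability* (whp) if its probability tends to 1, and our estimates are for $n$ large enough. Put
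$$L=-\ln(1-p),\qquad u=\frac{2\ln d}{L}.$$
Then $p\le L=O(p)$, $u\to\infty$ and $n/u=\Theta(d/\ln d)$. By the theorems of Bollobás [3] and Łuczak [4], whp $\chi(G)\sim n/u$. We therefore measure the spectrum by $\tau=\lim tu/n$.

### 2.1. Related models and techniques

The closest earlier result is due to McDiarmid [5]. In his model each pair of transmitters requires a random channel separation of 0, 1 or 2. He determines the asymptotic span and finds a phase change as the three probabilities vary. In our terms, this is the question of when $a_t(G)=0$. We claim no novelty for the corresponding threshold $\tau_3$ below, or for the two cases in its definition. Our subject is the range below this threshold, where interference is unavoidable and two further transitions can occur.

Kang and McDiarmid [6] used large deviations to study colorings of random graphs that allow some edges inside each class. There the classes do not interact, whereas here each class is coupled to its neighbors in the spectrum. Orden et al. [7] give worst-case bounds for a related model, which limits the interference at each vertex.

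Our lower bound extends the first moment argument of Grimmett and McDiarmid [8]. The upper bound follows the greedy extraction scheme of [3]. It also uses Frieze's idea [9] of strengthening a weak second moment estimate by concentration, here through Talagrand's inequality [10]. We pass from small to large vertex sets with Finner's inequality [11], much as Bollobás and Thomason [12] do for hereditary properties.

## 3. Asymptotic study

For $\theta\in[0,\infty]$ define
$$g(\theta)=1-\mathbb E e^{-\theta\psi},\qquad \Lambda(\theta)=-\ln\mathbb E e^{-\theta W_e}=-\ln(1-pg(\theta)),$$
where $e^{-\infty\cdot x}$ is the indicator of $x=0$. The function $\Lambda$ is concave, with $0\le\Lambda\le L$ and $0\le\Lambda'\le\mathbb EW_e\le L$. For fixed $\theta$ we have $\Lambda/L\to\lambda$ and $\Lambda'/L\to\lambda'$, where
$$\lambda(\theta)=\frac{\ln(1-p_0g(\theta))}{\ln(1-p_0)}\quad\text{if }p_0>0,\qquad \lambda(\theta)=g(\theta)\quad\text{if }p_0=0.$$
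The function $\lambda$ is increasing and bounded, and $\lambda''<0$. Hence $\theta\lambda'(\theta)\to0$ as $\theta\to\infty$, and
$$\kappa(\theta)=\lambda(\theta)-\theta\lambda'(\theta)$$
increases strictly and continuously from 0 to $\kappa(\infty):=\lambda(\infty)$. We set $\lambda'(\infty)=0$.

**Definition 1** (*Thresholds*). If $\lambda(\infty)>1/2$, let $\theta^*$ solve $\lambda(\theta^*)=1/2$, and put
$$\tau_1=1+2\kappa(\theta^*),\qquad \tau_2=\min\Big\{2,\frac1{2-\tau_1}\Big\},\qquad\tau_3=2.$$
If $\lambda(\infty)\le1/2$, put $\tau_1=\tau_2=\tau_3=1+2\lambda(\infty)$.

In the first case $0<\kappa(\theta^*)<1/2$, so $1<\tau_1<\tau_2\le 2$.

**Definition 2** (*Phases*). For $1<\tau<\tau_3$, the *triple of $\tau$* is $(\theta,\alpha,\beta)$, given as follows.

- *Uniform phase*, $\tau\le\tau_1$: $\quad\kappa(\theta)=\dfrac{\tau-1}2$ and $\alpha=\beta=\dfrac1\tau$.
- *Alternating phase*, $\tau_1\le\tau\le\tau_2$: $\quad\theta=\theta^*$ and $\alpha,\beta=\dfrac1\tau\Big(1\pm\sqrt{\dfrac{\tau-\tau_1}{2-\tau_1}}\Big)$.
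- *Saturated phase*, $\tau\ge\tau_2$: $\quad\kappa(\theta)=\dfrac{\tau-1}{2\tau}$, $\alpha=1$ and $\beta=\dfrac2\tau-1$.

In every phase we define
$$f(\tau)=2\tau\alpha\beta\,\lambda'(\theta).$$

We shall see that consecutive channels carry about $\alpha u$ and $\beta u$ vertices, and that $f(\tau)$ is the normalized optimal value.

**Lemma 1.** *The triple of $\tau$ is well defined and continuous in $\tau$. It satisfies $0<\theta<\infty$, $0<\beta\le\alpha\le1$, $\alpha+\beta=2/\tau$, and*
$$\alpha(1-\alpha)+\beta(1-\beta)=4\kappa(\theta)\alpha\beta. \tag{2}$$
*Moreover, $\lambda(\theta)<1/2$ implies $\alpha=\beta$, and $\lambda(\theta)>1/2$ implies $\alpha=1$.*

**Proof.** The prescribed values of $\kappa$ lie in $(0,\lambda(\infty))$, so they determine $\theta$. If $\lambda(\infty)\le1/2$, only the uniform phase occurs. Otherwise the formulas agree at the phase boundaries, with $\theta\le\theta^*$ in the uniform phase and $\theta\ge\theta^*$ in the saturated phase.

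In the alternating phase $\alpha\beta=(2-\tau)/(\tau^2(2-\tau_1))>0$, and $\alpha\le1$ is equivalent to $\tau\le1/(2-\tau_1)$. Finally, with $S=2/\tau$ and $Q=\alpha\beta$, identity (2) reads
$$\tfrac12(S^2-S)=(1-2\kappa(\theta))\,Q, \tag{3}$$
which follows by substitution in each phase. □

With unit weights, the case considered in [1], all three phases are present.

**Proposition 1.** *If $\psi\equiv1$, then $1<\tau_1<\tau_2<\tau_3=2$ and $\theta^*=\ln(1+1/\sqrt{1-p_0})$. In the alternating phase, $f(\tau)=(2/\tau-1)/\theta^*$.*

**Proof.** Here $g(\theta)=1-e^{-\theta}$ and $\lambda(\infty)=1$, and solving $\lambda=1/2$ gives $\theta^*$. The identity $2-\tau_1=2\theta^*\lambda'(\theta^*)$ gives the formula for $f$.

It remains to show that $2-\tau_1>1/2$. If $p_0=0$, then $2-\tau_1=\ln2$. Otherwise let $y=-\frac12\ln(1-p_0)$. Then
$$2-\tau_1=\ln(1+e^y)\,\frac{1-e^{-y}}y\ \ge\ \frac{\ln2+y/2}{1+y}>\frac12.\qquad\square$$

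For example, $p=1/2$ gives $\tau_1\approx1.255$ and $\tau_2\approx1.343$.

### 3.1. The lower bound

Given disjoint sets $V_1,\dots,V_t$, define the *loads* $x_i=|V_i|/u$, with $x_0=x_{t+1}=0$. For $0\le i\le t$, let $s_i=x_i+x_{i+1}$ and $q_i=x_ix_{i+1}$. Define also
$$R_\theta(s,q)=\frac1\theta\Big[\frac{s^2-s}2+(2\lambda(\theta)-1)\,q\Big].$$
The sets in the next lemma need not cover $V$. This will matter in Section 4.

**Lemma 2.** *Fix $\theta\in(0,\infty)$ and let $t=\Theta(n/u)$. Whp every stable set has at most $u$ vertices, and the interference $w$ of every sequence $V_1,\dots,V_t$ of disjoint stable sets satisfies*
$$\frac{w}{u\ln d}\ \ge\ \sum_{i=0}^tR_\theta(s_i,q_i)-o(t), \tag{4}$$
*where the error term does not depend on the sequence.*

**Proof.** The expected number of stable sets of size $k=\lceil u\rceil$ is at most
$$\big(en\,e^{-L(k-1)/2}/k\big)^k=\big(O(1/\ln d)\big)^k=o(1).$$
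This proves the first assertion.

Fix disjoint sets $V_1,\dots,V_t$ with $N$ vertices in total, and put
$$H=L\sum_i\binom{|V_i|}2+\Lambda(\theta)\sum_{i<t}|V_i||V_{i+1}|.$$
By independence, $\mathbb E[\mathbf 1\{\text{all }V_i\text{ are stable}\}\,e^{-\theta w}]=e^{-H}$. By Markov's inequality, the probability that all $V_i$ are stable and $\theta w\le H-N\ln d-n$ is at most $d^{-N}e^{-n}$.

There are $2^n$ choices for the union of the sets, and $t^N\le d^N$ sequences for each union. Hence, with probability at least $1-(2/e)^n$, every sequence of disjoint stable sets satisfies
$$\theta w\ge u\ln d\,\Big[\sum x_i^2+2\frac{\Lambda(\theta)}L\sum q_i-\sum x_i\Big]-O(n).$$
We have $n=o(tu\ln d)$. Since $x_i\le1$, replacing $\Lambda/L$ by $\lambda$ changes the bracket by $o(t)$. Now (4) follows from $\sum s_i=2\sum x_i$ and $\sum s_i^2=2\sum x_i^2+2\sum q_i$. □

**Proposition 2.** *Let $tu/n\to\tau\in(1,\tau_3)$, let $(\theta,\alpha,\beta)$ be the triple of $\tau$, and let $S=2/\tau$. Put $\Gamma(x,y)=(x-y)^2/4$ if $\lambda(\theta)\le1/2$, and $\Gamma(x,y)=(1-x)(1-y)$ otherwise. Whp the interference $w$ of every $C$-coloring satisfies*
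$$\frac w{u\ln d}\ge\frac{f(\tau)}\tau\,t+\frac1\theta\sum_{i=0}^t\Big[\frac{(s_i-S)^2}4+|2\lambda(\theta)-1|\,\Gamma(x_i,x_{i+1})\Big]-o(t), \tag{5}$$
*and $\Gamma(x_i,x_{i+1})\ge0$ for all $i$.*

**Proof.** By (3),
$$R_\theta(S,\alpha\beta)=\frac{2(\lambda(\theta)-\kappa(\theta))\alpha\beta}\theta=2\alpha\beta\lambda'(\theta)=\frac{f(\tau)}\tau. \tag{6}$$
Let $s=x+y$. According to the case in the definition of $\Gamma$,
$$xy=s^2/4-\Gamma(x,y)\qquad\text{or}\qquad xy=s-1+\Gamma(x,y). \tag{7}$$
In both cases
$$\theta R_\theta(s,xy)=\phi(s)+|2\lambda(\theta)-1|\,\Gamma(x,y),$$
where $\phi$ is a quadratic polynomial with leading coefficient at least $1/4$. By Lemma 1, the last term vanishes at $(x,y)=(\alpha,\beta)$. Thus $\phi(S)=\theta f(\tau)/\tau$, and
$$\phi(s)\ge\theta f(\tau)/\tau+\phi'(S)(s-S)+(s-S)^2/4.$$

Insert this in (4). A $C$-coloring has $\sum s_i=2n/u=(t+1)S+o(t)$, so the linear terms add up to $o(t)$. Finally, all loads lie in $[0,1]$ by Lemma 2, so $\Gamma(x_i,x_{i+1})\ge0$. □

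### 3.2. Chains of stable sets

To attain this bound we choose the classes of many consecutive channels simultaneously. Call a triple $(\theta,\alpha,\beta)$ *admissible* if $\theta\in(0,\infty]$, $0\le\beta\le\alpha\le1$, $\alpha>0$, and
$$4\kappa(\theta)\alpha\beta\le\alpha(1-\alpha)+\beta(1-\beta).$$

In this subsection we fix an admissible triple, an even integer $r\ge2$, and $\eta\in(0,1/2)$. Constants may depend on these choices. Let $\alpha_i=\alpha$ for odd $i$ and $\alpha_i=\beta$ for even $i$, and put
$$k_i=\lfloor(1-\eta)\alpha_iu\rfloor,\qquad k=\sum_{i=1}^rk_i=\Theta(u).$$

**Definition 3.** A *chain* is a sequence of $r$ disjoint stable sets with at least $(1-\eta)k$ vertices in total and interference at most $b$. Here $b=r(\alpha\beta\lambda'(\theta)+\eta)Lu^2$ if $\theta<\infty$, and $b=0$ if $\theta=\infty$.

The following inequality controls the overlaps between chains.

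**Lemma 3.** *If $0\le x_i\le(1-\eta)\alpha_i$ for $i=1,\dots,r$, then*
$$\sum_i x_i^2+2\kappa(\theta)\sum_{i<r}x_ix_{i+1}\le(1-\eta)\sum_ix_i.$$

**Proof.** The function $x(1-x)+y(1-y)-4\kappa(\theta)xy$ is concave in each variable separately. It is nonnegative at the four corners of $[0,\alpha]\times[0,\beta]$, and therefore on the whole rectangle. Apply this to the consecutive pairs of $y_i=x_i/(1-\eta)$ and sum. We obtain $2\kappa(\theta)\sum y_iy_{i+1}\le\sum y_i(1-y_i)$, as required. □

We use the following two known results.

*Talagrand's inequality* [10, Theorem 4.1.1]. Let $B$ be an event in a finite product $\prod_v\Omega_v$ of probability spaces, and let
$$D(\omega)=\sup_{a\ge0,\ \|a\|_2=1}\ \inf_{\omega'\in B}\ \sum_{v:\,\omega_v\ne\omega'_v}a_v.$$
Then $\mathbb P(B)\,\mathbb P(D\ge h)\le e^{-h^2/4}$ for every $h\ge0$.

*Finner's inequality* [11]. Let $B_1,\dots,B_N$ be events, each determined by some members of a finite family of independent random variables. If every variable is used by at most $h$ events, then $\mathbb P(\bigcap_iB_i)\le\prod_i\mathbb P(B_i)^{1/h}$.

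**Lemma 4.** *Let $m=r\lfloor n/(r\ln^5d)\rfloor$. There is a constant $c>0$ such that a given set of $m$ vertices contains no chain with probability at most $e^{-cm}$.*

**Proof.** Note that $u/m=O(\ln^6d/d)=o(1)$. Split the set into parts $U_1,\dots,U_r$ of size $m/r$. A *candidate* is a sequence $I=(I_1,\dots,I_r)$ with $I_i\subseteq U_i$ and $|I_i|=k_i$. We identify it with its vertex set. Define
$$\ell_I=\prod_{i\le r}\ \prod_{e\subseteq I_i}e^{L}\,\mathbf 1\{e\notin E\}\ \cdot\ \prod_{i<r}\ \prod_{e\in I_i\times I_{i+1}}e^{\Lambda(\theta)}e^{-\theta W_e},$$
where the index $e$ runs over pairs of vertices. The factors are independent, have mean 1, and are at most $e^L$.

If $\theta<\infty$, let $\gamma=\min\{\eta/2,\ \eta/(12r\theta)\}$, and call $I$ *regular* if
$$\big|w(A,A')-\Lambda'(\theta)|A||A'|\big|\le\gamma Lu^2$$
for all $i<r$, $A\subseteq I_i$ and $A'\subseteq I_{i+1}$. If $\theta=\infty$, every candidate is called regular. Put
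$$Z_I=\ell_I\mathbf 1\{I\text{ is regular}\},\qquad Z=\sum_IZ_I,\qquad Y=\sum_{I,J}Z_IZ_J\,e^{|I\cap J|}.$$
If $Z_I>0$, then the sets $I_i$ are stable and their interference is at most $b$.

**Claim 1.** *The value $\mathbb EZ_I$ does not depend on $I$ and tends to 1.*

The first assertion holds by symmetry, and the second is trivial if $\theta=\infty$. For $\theta<\infty$, the value $\mathbb EZ_I$ is the probability that $I$ is regular under the measure $\ell_I\,d\mathbb P$. Under this measure, the variables $W_e\in[0,1]$ between consecutive sets are independent, with mean $\Lambda'(\theta)\le L$ and hence variance at most $L$.

By Bernstein's inequality, each regularity condition fails with probability at most $2\exp(-\gamma^2Lu^2/3)$. There are at most $r4^u$ conditions, and $Lu^2=2u\ln d$. The claim follows. □

**Claim 2.** *If $|I\cap J|=j$, then $\mathbb E[Z_IZ_J]\le\min\{e^{Lj^2/2},\,d^{(1-\eta/2)j}\}$.*

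Write $\ell_I=\ell_0\ell_1$, where $\ell_0$ collects the factors of the pairs inside $I\cap J$. Then $\ell_1$ has mean 1 and is independent of $Z_J$, and $\mathbb EZ_J\le1$. It therefore suffices to bound $\ell_0$ on the event that $I$ is regular.

Clearly $\ell_0\le e^{Lj^2/2}=d^{j^2/u}$, which gives both bounds when $j\le u/2$. Suppose that $j>u/2$, and let $x_i=|I_i\cap J|/u$. For $\theta<\infty$, regularity gives
$$\begin{aligned}\ln\ell_0&\le\frac{Lu^2}2\sum x_i^2+\big(\Lambda(\theta)-\theta\Lambda'(\theta)\big)u^2\sum x_ix_{i+1}+r\theta\gamma Lu^2\\&\le u\ln d\,\Big[\sum x_i^2+2\kappa(\theta)\sum x_ix_{i+1}+\frac\eta4\Big].\end{aligned}$$
The last bound also holds for $\theta=\infty$, because $\kappa(\infty)=\lambda(\infty)$. By Lemma 3 it is at most $((1-\eta)j+\eta u/4)\ln d\le(1-\eta/2)j\ln d$. □

**Claim 3.** *There is a constant $K\ge1$ such that $\mathbb EY\le e^\nu(\mathbb EZ)^2$, where $\nu=Ku^2/m$.*

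Let $\mu=rku/m=\Theta(u^2/m)$. For fixed $I$, the proportion of candidates $J$ with $|I\cap J|=j$ is at most $\binom kj(ru/m)^j\le\mu^j/j!$. Disjoint candidates give independent variables, so Claims 1 and 2 imply
$$\frac{\mathbb EY}{(\mathbb EZ)^2}\le1+2\sum_{j\ge1}\frac{(e\mu)^j}{j!}\min\{e^{Lj^2/2},\,d^{(1-\eta/2)j}\}.$$

Let $L_0$ be a constant upper bound for $L$, and put $j_0=3L_0/(\eta L)\ge3/\eta$. For $j\le j_0$ we have $e^{Lj^2/2}\le e^{3L_0j/(2\eta)}$. These terms, together with the initial 1, add up to at most $e^{O(\mu)}$.

For $j>j_0$ we use $j!\ge(j_0/e)^j$ and $\mu/j_0=O(Lu^2/m)=O(\ln^7d/d)$. These terms add up to at most
$$2\sum_{j>j_0}\Big(\frac{e^2\mu}{j_0}\,d^{1-\eta/2}\Big)^j\le2\sum_{j>j_0}d^{-\eta j/3}\le\frac4d.$$
Since $u^2/m\ge u^2/n\ge1/d$, the claim follows. □

We now order the $m$ vertices. Let the coordinate $\omega_v$ record the edges from $v$ to earlier vertices, together with their weights. Let $B$ be the event that there is no chain, and let $D$ be as in Talagrand's inequality. We may assume that $\mathbb P(B)>0$.

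Take an outcome $\omega$ with $Z>0$, and put $\pi_I=Z_I/Z$ and $a_v=\sum_{I\ni v}\pi_I$. Then $\|a\|_2^2=\sum_{I,J}\pi_I\pi_J|I\cap J|$, so Jensen's inequality gives
$$Y\ge Z^2\exp(\|a\|_2^2). \tag{8}$$

Let $\omega'\in B$ and $T=\{v:\omega_v\ne\omega'_v\}$. The two weighted graphs agree after $T$ is deleted. Hence every $I$ with $\pi_I>0$ satisfies $|I\cap T|>\eta k$, since otherwise $I\setminus T$ would be a chain in $\omega'$. Averaging over $I$ gives $\sum_{v\in T}a_v\ge\eta k$. Thus $D(\omega)\ge\eta k/\|a\|_2$.

Combining this with (8), for every $h>0$ and every outcome we get
$$Z^2\le Y\big(e^{-\eta^2k^2/h^2}+\mathbf 1\{D\ge h\}\big).$$
Take square roots and expectations. The Cauchy–Schwarz inequality and Claim 3 give
$$e^{-\nu}\le\frac{(\mathbb EZ)^2}{\mathbb EY}\le e^{-\eta^2k^2/h^2}+\mathbb P(D\ge h).$$

Choose $h^2=\eta^2k^2/(2\nu)=\Theta(m)$. Then $\mathbb P(D\ge h)\ge e^{-\nu}-e^{-2\nu}\ge\nu e^{-2\nu}$, and Talagrand's inequality yields
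$$\mathbb P(B)\le\nu^{-1}\exp(2\nu-h^2/4).$$
Since $\nu=o(m)$ and $\nu^{-1}\le d\le n=e^{o(m)}$, the lemma follows. □

**Lemma 5.** *Let $M=\lceil n/\ln^2d\rceil$. Whp every set of $M$ vertices contains a chain, and every set of at most $M$ vertices induces a graph of chromatic number $O(d/\ln^2d)$.*

**Proof.** If an $M$-set contains no chain, then neither does any of its $\binom Mm$ subsets of size $m$. Each pair of vertices lies in $\binom{M-2}{m-2}$ of these subsets. By Finner's inequality and Lemma 4, the probability of this event is at most
$$\exp\Big(-cm\,\frac{M(M-1)}{m(m-1)}\Big)\le e^{-cM^2/m}\le e^{-cn\ln d}.$$
A union bound over at most $2^n$ sets proves the first assertion.

Let $\Delta=e^2Mp=\Theta(d/\ln^2d)$. By the Chernoff bound, the probability that some set of $s\le M$ vertices spans at least $s\Delta/2$ edges is at most
$$\sum_{s=1}^M\Big[\frac{en}s\Big(\frac s{eM}\Big)^{\Delta/2}\Big]^s\le\sum_{s\ge1}\Big[\frac{en}Me^{-\Delta/2}\Big]^s=o(1).$$
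So whp every nonempty subgraph with at most $M$ vertices has a vertex of degree less than $\Delta$. Each such subgraph can then be colored greedily with at most $\Delta+1$ colors. □

### 3.3. The optimal value

**Proposition 3.** *Fix an admissible triple $(\theta,\alpha,\beta)$ and $\varepsilon>0$. Whp, for every $U\subseteq V$, the graph $G[U]$ has a coloring within a range of at most*
$$\frac1u\Big(\frac{2|U|}{\alpha+\beta}+\varepsilon n\Big)$$
*consecutive colors whose interference is at most*
$$\Big(\frac{4\alpha\beta\lambda'(\theta)}{\alpha+\beta}+\varepsilon\Big)\,n\ln d.$$
*If $\theta=\infty$, the coloring can be chosen with zero interference.*

**Proof.** By Lemma 5 we can remove chains from $U$ until fewer than $M$ vertices remain. Each chain has at least $(1-\eta)k\ge(1-2\eta)r(\alpha+\beta)u/2$ vertices, so the number of chains is at most
$$N=\frac{2|U|}{(1-2\eta)\,r(\alpha+\beta)u}.$$

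Give each chain $r$ consecutive colors, followed by an unused color. Color the remaining vertices as in Lemma 5, using only every second color. The total range is at most $(r+1)N+o(n/u)$, and the interference is at most $Nb$. Since $Lu=2\ln d$, both bounds follow by taking $r$ large and $\eta$ small. If $\theta=\infty$, then $b=0$. □

**Theorem 1.** *Assume (1), and let $tu/n\to\tau$.*

(i) *If $\tau<1$, then whp $G$ has no $C$-coloring.*

(ii) *If $1<\tau<\tau_3$, then $a_t(G)/(n\ln d)$ converges in probability to $f(\tau)>0$.*

(iii) *If $\tau>\tau_3$, then whp $a_t(G)=0$.*

**Proof.** Part (i) holds because whp stable sets have at most $u$ vertices.

For (ii), the lower bound follows from Proposition 2, as $tu\ln d=(\tau+o(1))n\ln d$. For the upper bound, take $1<\tau'<\tau$ and $0<\varepsilon<\tau-\tau'$. The triple of $\tau'$ is admissible by Lemma 1. Proposition 3 gives whp a coloring with at most $(\tau'+\varepsilon)n/u\le t$ colors and interference at most $(f(\tau')+\varepsilon)n\ln d$. Since $f$ is continuous, we conclude by letting $\tau'$ tend to $\tau$.

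For (iii), apply Proposition 3 with $\varepsilon<\tau-\tau_3$. If $\tau_3=2$, use the triple $(\infty,1,0)$. Otherwise use $(\infty,1/\tau_3,1/\tau_3)$, which is admissible because $2\kappa(\infty)=\tau_3-1$. □

## 4. Channel loads in near-optimal solutions

We now show that the loads used in the construction are forced.

**Theorem 2.** *Assume (1), let $tu/n\to\tau\in(1,\tau_3)$, and let $(\theta,\alpha,\beta)$ be the triple of $\tau$. Fix $\varepsilon>0$ and a sequence $\delta_n\to0$. Whp every $C$-coloring with interference at most $(f(\tau)+\delta_n)n\ln d$ satisfies*
$$|\max\{x_i,x_{i+1}\}-\alpha|\le\varepsilon\qquad\text{and}\qquad|\min\{x_i,x_{i+1}\}-\beta|\le\varepsilon$$
*for all but at most $\varepsilon t$ indices $i$. In particular, whp this holds for every optimal coloring.*

**Proof.** Let $S=\alpha+\beta$ and $Q=\alpha\beta$. The maximum and minimum of two real numbers depend continuously on their sum and product. It therefore suffices to show, for each fixed $\rho>0$, that whp every such coloring has $|s_i-S|\le2\rho$ and $|q_i-Q|\le2\rho$ for all but $o(t)$ indices. All error terms below are uniform over the colorings considered.

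By (5) and the Cauchy–Schwarz inequality,
$$\sum_i|s_i-S|=o(t). \tag{9}$$
If $\lambda(\theta)\ne1/2$, then (5) also gives $\sum\Gamma(x_i,x_{i+1})=o(t)$, while $\Gamma(\alpha,\beta)=0$. By (7) and (9) we get $\sum|q_i-Q|=o(t)$, and we are done.

Suppose now that $\theta=\theta^*$. By (6), $R_{\theta^*}(S,q)=f(\tau)/\tau$ for every $q$, so (5) gives no information about the products. We shall instead use different values of $\theta$ on different parts of the spectrum. From (3) and $1-2\kappa(\theta^*)=2\theta^*\lambda'(\theta^*)$ we obtain
$$\frac{\partial R_\theta(S,q)}{\partial\theta}\Big|_{\theta=\theta^*}=\frac{2\lambda'(\theta^*)}{\theta^*}\,(q-Q).$$

Fix a sign $\sigma\in\{-1,1\}$. By this formula, there are constants $c'>0$ and $\theta'>0$ with $\sigma(\theta'-\theta^*)>0$ and $R_{\theta'}(S,Q+\sigma\rho)=f(\tau)/\tau+c'$. Since $2\lambda(\theta')-1$ has sign $\sigma$,
$$R_{\theta'}(S,q)\ge f(\tau)/\tau+c'\qquad\text{whenever }\sigma(q-Q)\ge\rho. \tag{10}$$
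Whp the conclusion of Lemma 2 holds for both $\theta^*$ and $\theta'$.

For $\xi\in[\rho,2\rho]$, let $A_\xi=\{i\in\{0,\dots,t\}:\sigma(q_i-Q)\ge\xi\}$. Call $i<t$ a *break* if exactly one of $i$ and $i+1$ lies in $A_\xi$. The integral of the number of breaks over $\xi$ is at most
$$\sum_{i<t}|q_{i+1}-q_i|=\sum_{i<t}x_{i+1}|s_{i+1}-s_i|=o(t),$$
by (9). Hence some $A=A_\xi$ has $o(t)$ breaks.

Apply Lemma 2 with $\theta'$ to the sequence obtained by emptying the classes with index outside $A$. Apply it with $\theta^*$ to the sequence obtained by emptying those with index in $A$. The two interferences add up to at most the interference $w$ of the coloring. Since $R_\theta(0,0)=0$ and each break affects the sums by $O(1)$,
$$\begin{aligned}\frac w{u\ln d}&\ge\sum_{i\in A}R_{\theta'}(s_i,q_i)+\sum_{i\notin A}R_{\theta^*}(s_i,q_i)-o(t)\\&\ge\frac{f(\tau)}\tau\,t+c'|A|-o(t),\end{aligned}$$
where the last step uses (9) and (10). Thus $|A_{2\rho}|\le|A|=o(t)$. Taking both signs proves the main assertion.

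The assertion on optimal colorings follows from Theorem 1, by letting $\delta_n$ tend to zero slowly enough. □

Consequently, for $\tau_1<\tau<\tau_3$, whp no plan with asymptotically equal loads is asymptotically optimal.

## 5. Polyhedral consequences

The stable-set model of [1] has a binary variable $x_{vc}$ indicating that vertex $v$ receives color $c$. It also has a binary variable $z_{vw}$ for each edge, which is forced to 1 when the colors of $v$ and $w$ are consecutive. Let $PS(G,C)$ be the convex hull of its feasible solutions.

Let $\hat y$ be the point with all $x_{vc}=1/t$ and all $z_{vw}=0$, and let $\hat y_U$ be its restriction to the variables of $G[U]$. We determine how large a subgraph must be for one of its valid inequalities to cut off this point.

**Theorem 3.** *Assume (1), let $tu/n\to\tau\in(1,2)$, and fix $\varepsilon>0$. Whp the following statements hold for all $U\subseteq V$.*

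(i) *If $|U|\le(\tau/2-\varepsilon)n$, then $\hat y_U\in PS(G[U],C)$.*

(ii) *If $|U|\ge(\tau/2+\varepsilon)n$, then $\hat y_U\notin PS(G[U],C)$.*

**Proof.** The statement does not involve the weights, so we take $\psi\equiv1$.

For (i), apply Proposition 3 to the triple $(\infty,1,0)$. It colors $G[U]$ with zero interference within a range of $(\tau-\varepsilon)n/u\le t-1$ colors. The colors at the ends of each edge differ by at least 2 and at most $t-2$. Hence all $t$ cyclic shifts of this coloring modulo $t$ are feasible with $z=0$. Their average is $\hat y_U$.

For (ii), if $\hat y_U\in PS(G[U],C)$, then some integer solution has $z=0$. Merging the colors $2i-1$ and $2i$ for each $i$ partitions $U$ into $\lceil t/2\rceil$ stable sets. By Lemma 2, $|U|\le\lceil t/2\rceil u=(\tau/2+o(1))n$. □

Thus whp the linear relaxation still has value zero after adding all valid inequalities of all induced subgraphs with at most $n/2$ vertices. With unit weights, the integer optimum is $\Theta(n\ln d)$. The added inequalities include every cut used in the algorithm of [1], since each of those cuts is valid for a single clique and whp all cliques have $O(\ln n)$ vertices. The tight root bounds observed in [1] therefore do not carry over to large random instances in this range.

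## 6. Conclusions and future work

Under assumption (1), we have determined the first-order optimal value and channel loads of the minimum-adjacency vertex coloring problem for every $\tau\in(1,\tau_3)$. With unit weights, equal loads are asymptotically optimal only up to an explicit amount of spectrum. This amount is about 31% above the chromatic number when $p\to0$, and about 26% above it when $p=1/2$.

The proof of the upper bound does not give a polynomial-time algorithm. It does suggest testing primal heuristics that favor alternating loads when spectrum is plentiful.

It would also be interesting to penalize channels at distance two or more. The first moment bound then involves longer-range products of the loads, and we do not know which patterns are optimal. Finally, random geometric graphs are closer to real networks and contain large cliques. We leave open whether the clique inequalities of [1] are asymptotically tight for them.

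## References

[1] D. Delle Donne, J. Marenco, A branch-and-cut algorithm for the minimum-adjacency vertex coloring problem, Discrete Optimization 8 (2011) 540–554.

[2] D. Delle Donne, J. Marenco, Facets of the minimum-adjacency vertex coloring polytope, Technical Report, National University of General Sarmiento, 2010.

[3] B. Bollobás, The chromatic number of random graphs, Combinatorica 8 (1988) 49–55.

[4] T. Łuczak, The chromatic number of random graphs, Combinatorica 11 (1991) 45–54.

[5] C. McDiarmid, On the span of a random channel assignment problem, Combinatorica 27 (2007) 183–203.

[6] R.J. Kang, C. McDiarmid, The $t$-improper chromatic number of random graphs, Combinatorics, Probability and Computing 19 (2010) 87–98.

[7] D. Orden, J.M. Gimenez-Guzman, I. Marsa-Maestre, E. de la Hoz, Spectrum graph coloring and applications to WiFi channel assignment, arXiv:1602.05038, 2016.

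[8] G.R. Grimmett, C. McDiarmid, On colouring random graphs, Mathematical Proceedings of the Cambridge Philosophical Society 77 (1975) 313–324.

[9] A.M. Frieze, On the independence number of random graphs, Discrete Mathematics 81 (1990) 171–175.

[10] M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publications Mathématiques de l'IHÉS 81 (1995) 73–205.

[11] H. Finner, A generalization of Hölder's inequality and some probability inequalities, Annals of Probability 20 (1992) 1893–1901.

[12] B. Bollobás, A. Thomason, The structure of hereditary properties and colourings of random graphs, Combinatorica 20 (2000) 173–202.
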